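# How Far Incremental Convex Hull Construction Can Stray from Its Expected Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge4$ and build the convex hull of points in general position in $\mathbb R^d$ by inserting them in random order. We construct inputs on which the cost exceeds $t$ times its own expectation with probability $\exp(-O(t^{2/d}))$ for even $d$, and $\exp(-O((t\log t)^{2/(d+1)}))$ for odd $d$. We then prove that, up to the constant in the exponent, no input is worse. The cost may be the number of facets created, the running time of Seidel's algorithm, or the number of conflict-graph edges created. For the first two measures, the worst-case probability of falling below the expectation by a factor $t$ is $t^{-1/\lfloor d/2\rfloor}$, up to a factor $O(\log t)$.

## 1. Introduction

Clarkson and Shor [CS] and Seidel [S1] showed that random insertion builds the convex hull of $n$ points in $\mathbb R^d$, $d\ge4$, in expected time $O(n^{\lfloor d/2\rfloor})$. In his closing remarks Seidel considered how likely his algorithms are to deviate substantially from their expected running times. He obtained a bound for linear programming and left the question open for convex hulls.

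The closest result since then is due to Clarkson, Mehlhorn, and Seidel [CMS]. Suppose that every $j$-point subset of the input has at most $M(j)$ facets, with $M(j)/j$ nondecreasing. They show that more than $tM(n)$ facets are created with probability $\exp(-\Omega(t\log t))$. Other estimates treat line segment intersection [MSW], [MS], [Se], and planar Delaunay triangulations and three-dimensional hulls [Se], [GS].

The bound of [CMS] measures the cost against the *worst subsets* of the input. For $d\ge4$ these can be larger than the expected cost by a power of $n$. Measured against the expectation on the given input, we know of no earlier bound for all inputs beyond Markov's inequality, and of no example limiting what might be proved.

Here we give matching bounds. Let $S$ be a set of $n>d$ points in general position, that is, with no $d+1$ on a hyperplane. Let $p_1,\dots,p_n$ be a uniformly random order of $S$, and put $R_i=\{p_1,\dots,p_i\}$ and $P_i=\operatorname{conv}R_i$. A facet is *created* if it is a facet of some $P_i$ with $i>d$. Let $\kappa(F)$ be the number of points of $S$ strictly beyond the created facet $F$. Let $v_i$ be the number of vertices of $P_i$, and $V=\sum_{i<n}v_i$. We study three costs:

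$$H=\#\{\text{created facets}\},\qquad T=n+H+V,\qquad W=n+\sum_{F\text{ created}}\kappa(F).$$

Up to constant factors, $T$ is the running time in the accounting of [S1], where an insertion pays for its new facets and for a linear program with one constraint per current vertex. Section 5 shows that randomness inside the linear programs changes nothing. The sum in $W$ counts the edges ever entered into the conflict graph of [CS].

Throughout, $d\ge4$ is fixed, $k=\lfloor d/2\rfloor$, and constants depend only on $d$. Put

$$\lambda(q)=\begin{cases}q^{k}&\text{if $d$ is even},\\ q^{k+1}/\ln q&\text{if $d$ is odd}.\end{cases}$$

Section 2 constructs inputs on which all three costs exceed their expectations by a factor $\Omega(\lambda(q))$ with probability at least $e^{-q}$. Section 3 shows that on every input a factor $O(\lambda(q))$ is exceeded with probability at most $e^{-q}$. Section 4 treats deviations below the expectation.

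The upper bounds rest on one observation. The faces that ever appear during a run form a simplicial complex, and a face stays in this complex when other points are delayed. Consequently one very expensive run can be split into $q$ *independent* runs, half of which are still expensive.

## 2. Guarded Point Sets

Call $\sigma\subseteq R$ a *face* of $R\subseteq S$ if $|\sigma|\le d$ and some affine function vanishes on $\sigma$ and is positive on $R\setminus\sigma$. A face of $R$ is also a face of every subset of $R$ that contains it. For $|R|>d$ the faces are exactly the subsets of the vertex sets of facets, so there are at most $2^d$ faces per facet. We often generate the order by giving the points independent uniform *arrival times* in $[0,1]$.

Hiding a large hull inside a simplex is a familiar device. We repeat each corner of the simplex $q$ times, so that the inner points normally disappear at a time of order $1/q$.

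Fix a simplex with vertices $z_0,\dots,z_d$ that has the origin in its interior and has $z_1,\dots,z_d$ in the hyperplane $x_{2k}=1$. Let $\delta>0$ be a small constant. Our set has three parts.

1. The *curve points* are $(s,s^2,\dots,s^{2k})$ for $s=\delta i/N$, $1\le i\le N$. A last coordinate $0$ is appended if $d$ is odd.
2. The *apexes* are $a_i=(0,\dots,0,\delta i/\ell)$, $1\le i\le\ell$. For even $d$ there are none, so $\ell=0$.
3. The *guards* form nonempty clusters $G_0,\dots,G_d$, with $G_j$ within distance $\delta$ of $z_j$.

Curve points and apexes together form the *core*.

**Lemma 1.** *For small enough $\delta$ the set can be perturbed into general position so that:*

(a) *Every subset that meets all clusters has the whole core in the interior of its hull.*

(b) *Any $k$ curve points form a face of the set consisting of the curve points and $G_1,\dots,G_d$.*

(c) *Any $k$ curve points together with $a_i$ form a face of the set consisting of the curve points and $a_1,\dots,a_i$.*

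*Proof.* The core lies within distance $d\delta$ of the origin, which gives (a).

Take curve points with parameters $s_1,\dots,s_k$. Expand $\prod_j(s-s_j)^2$ and replace each positive power $s^i$ by $x_i$. The resulting affine function $g$ vanishes at these points and is positive at the other curve points and at the origin. Its coefficients differ from those of $x_{2k}$ by at most $4^k\delta$. Hence it is positive on $G_1,\dots,G_d$ for small $\delta$, which gives (b). For (c) use $g(x)-g(0)\,\ell x_d/(\delta i)$.

The points on which these functions must vanish are affinely independent, and all other conditions are strict. So all three properties survive a sufficiently small perturbation. □

Now let $q$ be a large integer and $n\ge q^6$. Give every cluster $q$ points, and for odd $d$ take $\ell=\lceil q/\ln q\rceil$. The remaining $N\ge n/2$ points are curve points.

**The expected cost.** Consider a $d$-subset of $S$ together with a chosen open side of its hyperplane, and suppose that this side contains $\kappa$ points. The subset can become a facet with that outer side only if it precedes all $\kappa$ points. This has probability $1/\binom{\kappa+d}{d}$.

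If the subset contains a core point, then $\kappa\ge q$. Otherwise every cluster would have a point in the complementary closed half-space, contrary to (a).

Clarkson and Shor [CS] proved that, for $j\ge1$, any $n$ points in general position have $O(n^kj^{d-k})$ oriented $d$-subsets with $\kappa\le j$. Group the subsets that contain a core point according to $j\le\kappa<2j$, for $j=q,2q,4q,\dots$. There are $O(q^d)$ other subsets. Since $k\ge2$ and $n\ge q^6$,

$$\mathbf EH=O\Big(q^d+\sum_j n^kj^{-k}\Big)=O(n^kq^{-k}),\qquad \mathbf EW=O\Big(q^dn+\sum_j n^kj^{1-k}\Big)=O(n^kq^{1-k}).$$

The prefix $R_i$ misses some cluster with probability at most $(d+1)e^{-qi/n}$. If it misses none, then $v_i\le(d+1)q$. Therefore $\mathbf EV=O(qn+\sum_i ie^{-qi/n})=O(n^2/q^2)$, and so $\mathbf ET=O(n^kq^{-k})$.

**An unlucky run.** Suppose that

- at least $N/4$ curve points arrive before time $1/3$;
- the apexes arrive between times $1/3$ and $2/3$, in the order $a_1,\dots,a_\ell$;
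- all guards arrive after time $2/3$.

These events are independent. Since $\ell!=e^{O(q)}$, they occur together with probability at least

$$\frac12\cdot\frac{3^{-\ell}}{\ell!}\cdot3^{-(d+1)q}=e^{-O(q)}.$$

In such a run the hull at time $1/3$ has $\Omega(n^k)$ facets, by (b). For odd $d$ each apex creates $\Omega(n^k)$ further facets, by (c). All these facets contain core points, so each has $\kappa\ge q$. Thus $H$, $T$, and $W/q$ are all $\Omega((\ell+1)n^k)$. Each exceeds its expectation by a factor $\Omega((\ell+1)q^k)=\Omega(\lambda(q))$.

Running the construction with $\lfloor q/C\rfloor$ in place of $q$, for a suitable constant $C$, proves the following.

**Theorem 1.** *For each $d\ge4$ there are $c,q_0>0$ with this property. For all $q\ge q_0$ and $n\ge q^6$ there is a set of $n$ points in general position in $\mathbb R^d$ on which each $Z\in\{H,T,W\}$ satisfies*

$$\Pr\big(Z\ge c\,\lambda(q)\,\mathbf EZ\big)\ge e^{-q}.$$

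## 3. The Upper Tail

We now show that no input is worse. A *complex* is a family of subsets of $S$ that contains $\emptyset$ and is closed under taking subsets. Its *size* is its number of members, and its *rank* is their largest cardinality. A *$\rho$-sample* contains each point of $S$ independently with probability $\rho$.

### Splitting a run

In expectation, a $\rho$-sample contains at least a fraction $\rho^m$ of a complex of rank $m$. We need this with constant probability, although most members may share a point that the sample misses. We therefore pass to a link in which no set is too popular, as is done in work on sunflowers [ALWZ].

**Lemma 2.** *Consider finitely many complexes of rank at most $m$ and total size $Y$. Let $Y[U]$ be the total number of their members contained in a $\rho$-sample $U$. Then $\Pr(Y[U]\ge c_m\rho^mY)\ge3/4$, where $c_m=1/(2(m+1)(32m)^m)$.*

*Proof.* Let $w(\sigma)$ be the number of complexes containing $\sigma$. Choose $j\le m$ with $\sum_{|\sigma|=j}w(\sigma)\ge Y/(m+1)$. Put

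$$D(\tau)=\sum_{\sigma\supseteq\tau,\ |\sigma|=j}w(\sigma),\qquad\theta=\frac{\rho}{32m},$$

and fix $\tau$ maximizing $D(\tau)\theta^{-|\tau|}$. Then $D(\tau)\ge\theta^{|\tau|}Y/(m+1)$. Moreover $D(\tau\cup\nu)\le\theta^{|\nu|}D(\tau)$ for every $\nu$ disjoint from $\tau$.

Let $Q$ be the sum of $w(\sigma)$ over the $j$-sets $\sigma\supseteq\tau$ with $\sigma\setminus\tau\subseteq U$. The sets $\sigma\setminus\tau$ are distinct and $w(\sigma\setminus\tau)\ge w(\sigma)$, so $Y[U]\ge Q$. With $h=j-|\tau|$ we have $\mathbf EQ=\rho^hD(\tau)\ge2c_m\rho^mY$.

The terms for $\sigma$ and $\sigma'$ are independent unless $\nu=(\sigma\cap\sigma')\setminus\tau$ is nonempty. Hence

$$\operatorname{Var}Q\le\sum_{\sigma\supseteq\tau,\ |\sigma|=j}w(\sigma)\sum_{\emptyset\ne\nu\subseteq\sigma\setminus\tau}\rho^{2h-|\nu|}D(\tau\cup\nu)\le(\mathbf EQ)^2\Big(\big(1+\tfrac1{32m}\big)^m-1\Big)\le\frac{(\mathbf EQ)^2}{16}.$$

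Chebyshev's inequality gives $\Pr(Q<\mathbf EQ/2)\le1/4$. □

Now let a complex $\Delta(\pi)$ be given for every order $\pi$ of $S$. Call $\Delta$ *stable* if every member $\sigma$ remains a member when the arrival times of points outside $\sigma$ are increased.

**Lemma 3.** *Let $Y(\pi)$ be the total size of finitely many stable complexes of rank at most $m$. Put $C_m=256/c_m$. For a random order and every integer $q\ge1$,*

$$\Pr(Y\ge C_mq^m\,\mathbf EY)\le e^{-q}.$$

*Proof.* We superpose independent copies, as in the threshold argument of [BT]. Give each point $p$ independent uniform times $u^1(p),\dots,u^q(p)$, and let $u(p)$ be their minimum. The times $u^1,\dots,u^q$ define independent uniform orders $\pi^1,\dots,\pi^q$. The times $u$ define a uniform order $\pi$.

Let $U_j=\{p:u^j(p)=u(p)\}$. By symmetry, conditional on $u$, each $U_j$ is a $(1/q)$-sample. Passing from $u$ to $u^j$ delays only points outside $U_j$, so stability gives

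$$Y(\pi^j)\ge Y(\pi)[U_j].\tag{1}$$

Call $j$ *expensive* if $Y(\pi^j)\ge256\,\mathbf EY$. Condition on any $u$ with $Y(\pi)\ge C_mq^m\mathbf EY$. By (1) and Lemma 2, each $j$ is expensive with probability at least $3/4$. Markov's inequality, applied to the number of other indices, shows that at least $q/2$ indices are expensive with probability at least $1/2$.

Without the conditioning, the indices are expensive independently, each with probability at most $1/256$. Thus

$$\tfrac12\Pr(Y\ge C_mq^m\mathbf EY)\le2^q\,256^{-q/2}=8^{-q},$$

and $2\cdot8^{-q}\le e^{-q}$. □

### The history as a complex

To get the right exponent we must count facets by means of small faces. The next fact and its proof come from [S2].

**Fact 1.** *In a simplicial $r$-polytope, each facet can be assigned a set of $\lfloor r/2\rfloor$ of its own vertices so that no set is used more than twice.*

Indeed, give the dual simple polytope a generic height function. Each vertex has $\lceil r/2\rceil$ edges that all ascend or all descend. It is then the bottom or the top vertex of the face they span, and that face is dual to one with $\lfloor r/2\rfloor$ vertices.

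To treat $H$ and $W$ together, let an *observer* $x$ be a point of $\mathbb R^d$ or the symbol $*$. A point sees the facets that it lies strictly beyond, and $*$ sees all facets. Let $H_x$ count the created facets seen by $x$. For a finite nonempty set $X$ of observers put

$$Z_X=\sum_{x\in X}(1+H_x).$$

Then $Z_{\{*\}}=H+1$ and $Z_S=W$.

Every face of $R$ is called a *$*$-face*. For a point $x$, a face is an *$x$-face* if its defining affine function can be chosen negative at $x$. We need three properties.

- Subsets of $x$-faces are $x$-faces. Faces are affinely independent, so the function can be raised slightly at the omitted vertices.
- An $x$-face of $R$ is an $x$-face of every subset of $R$ that contains it.
- For $|R|>d$, the $x$-faces are exactly the subsets of facets seen by $x$. For a nonempty face, the defining function is a nonnegative combination of those of the facets containing it, so one of these is negative at $x$. The empty set is an $x$-face exactly when $x$ lies outside the hull, that is, when $x$ sees a facet.

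Let $\Delta_x$ consist of all $x$-faces of $R_0,\dots,R_n$, where $R_0=\emptyset$. It is a complex by the first property. It is stable by the second, because delaying points only shrinks the set present at any given time.

Let $Y_m$ be the total number of members of cardinality at most $m$ in the complexes $\Delta_x$, $x\in X$. Lemma 3 applies to $Y_m$. We claim that

$$Y_d\le2^dZ_X\qquad\text{and}\qquad Z_X\le(d+2)\,Y_{\lceil d/2\rceil}.\tag{2}$$

The first inequality holds because each member of $\Delta_x$ lies in $R_d$ or in a created facet seen by $x$.

For the second, note that the facets created at a step $i\ge d+2$ are those containing $p_i$. Apply Fact 1 to the vertex figure of $p_i$. Each new facet is assigned a subset that contains $p_i$ and has $1+\lfloor(d-1)/2\rfloor=\lceil d/2\rceil$ elements. No subset is used more than twice. Different steps use different subsets, since $p_i$ is the last element of the subset to arrive. The empty member of $\Delta_x$ pays for the $d+1$ initial facets and the summand $1$.

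For even $d$, Lemma 3 and (2) already show that $Z_X=O(q^k\mathbf EZ_X)$ with probability at least $1-e^{-q}$.

### Odd dimensions

For odd $d$ the same argument gives $q^{k+1}$, and a factor $\ln q$ remains to be saved. As in [MSW] and [CMS], we run the algorithm backwards and use an exponential martingale bound.

**Fact 2.** *Let $\xi_1,\dots,\xi_r\in[0,1]$ be adapted to a filtration, and let $\mu_i$ be the conditional mean of $\xi_i$ given the past. For every real $s$, with probability at least $1-e^{-q}$,*

$$s\sum\xi_i\le q+(e^s-1)\sum\mu_i.$$

By convexity, the conditional mean of $\exp(s\xi_i-(e^s-1)\mu_i)$ is at most $1$. The fact follows by applying Markov's inequality to the product.

Fix an integer $q\ge2$ and put $B=C_kq^k\mathbf EY_k$. Then $Y_k\le B$ with probability at least $1-e^{-q}$. Also $B\ge q^k|X|$, and $B=O(q^k\mathbf EZ_X)$ by (2).

Let $\phi_x(R)$ count the $k$-element $x$-faces of $R$, and let $\phi(R)=\sum_{x\in X}\phi_x(R)$. For fixed $R$ and $x$, charge each of these faces to one of its vertices that lies in the fewest of them. Break ties by a fixed order of $S$.

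Suppose that a vertex receives $h\ge1$ charges. Every vertex of the faces charged to it lies in at least $h$ faces, and there are at most $k\phi_x/h$ such vertices. So $h\le(k\phi_x/h)^{k-1}$, which gives

$$h\le k\phi_x^{1-1/k}\le k(\phi_x/q+q^{k-1}).$$

The last step follows by separating the cases $\phi_x\ge q^k$ and $\phi_x<q^k$. Summing over $x$, we see that if $\phi(R)\le B$, then no point receives more than $2kB/q$ charges in all.

Now reveal $p_n,p_{n-1},\dots,p_{d+2}$ in turn. Just before $p_i$ is revealed, $R_i$ is known and $p_i$ is uniform in it. If $\phi(R_i)>B$, put $\alpha_i=\beta_i=\gamma_i=0$. Otherwise let

- $\alpha_i=\phi(R_i)/i$;
- $\beta_i$ be the total charge of $p_i$ in $R_i$;
- $\gamma_i$ be the number of pairs $(x,F)$ in which $x\in X$ sees the facet $F$ of $P_i$ and $F$ contains $p_i$.

Then $\beta_i\le2kB/q$, and its conditional mean is $\alpha_i$. By Fact 1, the observers see at most $2\phi(R_i)$ facets of $P_i$, counted with multiplicity. Hence $\gamma_i\le2B$, and its conditional mean is at most $2d\alpha_i$.

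Apply Fact 2 to $q\beta_i/(2kB)$ with $s=-1$, and to $\gamma_i/(2B)$ with $s=\ln q$. With probability at least $1-2e^{-q}$,

$$\sum\alpha_i\le4kB+2\sum\beta_i\qquad\text{and}\qquad\sum\gamma_i\le\frac{2q}{\ln q}\Big(B+d\sum\alpha_i\Big).$$

Suppose in addition that $Y_k\le B$. Then $\phi(R_i)\le B$ at every step. A face counted by $\beta_i$ has $p_i$ as its last vertex, so $\sum\beta_i\le Y_k\le B$. It follows that $\sum\alpha_i=O(B)$. Thus, with probability at least $1-3e^{-q}$,

$$Z_X\le(d+2)|X|+\sum\gamma_i=O(Bq/\ln q)=O(\lambda(q)\,\mathbf EZ_X).$$

### The linear programs

It remains to bound $V$. Let $\Gamma$ consist of $\emptyset$, all singletons, and all pairs $\{v,p_i\}$ with $v$ a vertex of $P_{i-1}$. This complex has rank $2$ and size $1+n+V$. It is stable: if other points are delayed, the set preceding $p_i$ shrinks and still contains $v$.

By Lemma 3, $n+V=O(q^2\mathbf ET)$ with probability at least $1-e^{-q}$. Note that $q^2\le\lambda(q)$. Replacing $q$ by $\lceil q\rceil+2$ absorbs the sum of the failure probabilities, and we have proved:

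**Theorem 2.** *For each $d\ge4$ there is a constant $C$ with this property. For every set of $n>d$ points in general position in $\mathbb R^d$, every $Z\in\{H,T,W\}$, and every $q\ge2$,*

$$\Pr\big(Z\ge C\,\lambda(q)\,\mathbf EZ\big)\le e^{-q}.$$

*The same holds for $Z_X$, for every finite nonempty set $X$ of observers.*

Solving $\lambda(q)=\Theta(t)$ in Theorems 1 and 2 gives the first corollary below. Taking $q=\Theta(\ln n)$ gives the second. In both, $d\ge4$, $Z\in\{H,T,W\}$, and $S$ ranges over the $n$-point sets in general position in $\mathbb R^d$.

**Corollary 2.1.** *For all sufficiently large $t$ and all $n\ge t^6$,*

$$\max_S\Pr(Z\ge t\,\mathbf EZ)=\begin{cases}\exp(-\Theta(t^{2/d}))&\text{if $d$ is even},\\ \exp(-\Theta((t\log t)^{2/(d+1)}))&\text{if $d$ is odd}.\end{cases}$$

**Corollary 2.2.** *The least $t$ such that $\Pr(Z>t\,\mathbf EZ)\le1/n$ for every $S$ is $\Theta(\log^{d/2}n)$ for even $d$, and $\Theta(\log^{(d+1)/2}n/\log\log n)$ for odd $d$.*

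## 4. The Lower Tail

Very cheap runs can be far more likely than very expensive ones. In this section $Z$ is $H$ or $T$.

**An example.** Use the set of Lemma 1 with no apexes, with $|G_0|=1$, and with $q$ points in each other cluster. Let $q$ be large and $n\ge q^6$. With probability at least $1/3$, at least $N/4$ curve points arrive before time $1/3$ and the point of $G_0$ does not. By Lemma 1(b), $\mathbf EZ=\Omega(n^k)$.

The probability that exactly one point of each cluster arrives before time $1/q$ is

$$\frac1q\Big(1-\frac1q\Big)^{(q-1)d}\ge\frac{e^{-d}}q.$$

Let $r$ be the number of curve points that arrive before time $1/q$. Let $h$ be the size of $\Delta_*$ for these $r$ points alone, in their order of arrival. Given $r$, its expectation is $O((r+1)^k)$, by (2) and the bound on created facets in [S1]. So with probability at least $1/2$, independently of the guards, $r=O(n/q)$ and $h=O((n/q)^k)$.

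Suppose that both events occur. A facet created before time $1/q$ is the union of one of these $h$ sets and a subset of the $d+1$ early guards. Later facets consist of guards only, by Lemma 1(a). Hence

$$H\le2^{d+1}h+O(q^d),\qquad V\le(r+d+1)^2+(dq+1)n.$$

Thus $Z=O(q^{-k}\mathbf EZ)$ with probability $\Omega(1/q)$.

**A bound for all inputs.** Take $X=\{*\}$. Put $Y=Y_k$ if $Z=H$, and $Y=Y_k+|\Gamma|$ if $Z=T$. In both cases $Y$ is the total size of stable complexes of rank at most $k$, and $Y=O(Z)$.

We also have $\mathbf EZ=O(\mathbf EY)$. To see this, condition on $R_i$ with $i\ge d+2$, and let $P_i$ have $f$ facets. Step $i$ creates $df/i$ facets in expectation. By Fact 1 it creates at least $kf/(2i)$ faces with $k$ vertices in expectation.

Lemma 3 implies $\mathbf E[Y^2]=O((\mathbf EY)^2)$. By the Paley–Zygmund inequality, $\Pr(Y\ge\mathbf EY/2)\ge\eta$ for a constant $\eta>0$.

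Return to the coupling in Lemma 3, with $q\ge2$, and let $b=\lceil\log_2q\rceil$. A $(1/q)$-sample can be coupled so as to contain $b$ independent $(1/(qb))$-samples. So by (1) and Lemma 2, given $u$, the inequality

$$Y(\pi^j)\ge c_k(qb)^{-k}Y(\pi)$$

fails with probability at most $4^{-b}\le1/(2q)$. Therefore, with probability at least $\eta/2$, *all* $q$ values $Y(\pi^j)$ are at least $y=c_k(qb)^{-k}\mathbf EY/2$.

These values are independent, so $\Pr(Y\ge y)^q\ge\eta/2$. Hence $\Pr(Y<y)\le\ln(2/\eta)/q$.

Take $q$ to be a small constant times $t^{1/k}/\ln t$ here, and a large constant times $t^{1/k}$ in the example. This yields:

**Theorem 3.** *Let $d\ge4$, let $Z\in\{H,T\}$, and let $t$ be sufficiently large. Every set of $n>d$ points in general position in $\mathbb R^d$ satisfies*

$$\Pr(Z\le\mathbf EZ/t)=O(t^{-1/k}\log t).$$

*For every $n\ge t^6$ there is such a set for which this probability is $\Omega(t^{-1/k})$.*

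We do not know whether the factor $\log t$ is needed.

## 5. Remarks

**Randomized linear programming.** Suppose that the linear programs are solved by the randomized method of [S1], with fresh random choices. Let $L_i$ be the operation count of the program with $v_i$ constraints. Lemma 1 of [S1], with its parameter $c_1=e-1$, says that $\mathbf E\,e^{L_i/v_i}=O(1)$.

Condition on the insertion order and let $v=\max_{i<n}v_i$. Independence and Jensen's inequality give $\mathbf E\exp(\sum L_i/v)\le e^{O(V/v)}$. Since $v_{i+1}\le v_i+1$, we have $v^2\le2V$. So with probability at least $1-e^{-q}$,

$$\sum L_i=O(V)+qv=O(V+q^2).$$

Given the order, the resulting running time is always $\Omega(T)$ and has mean $O(T)$. All three theorems therefore hold for it as well.

**A single hull has no such bound.** It is essential that we count over the whole run. Take the set of Section 2 without apexes, with $n$ even and large in terms of $q$. Let $f$ be the number of facets of $P_{n/2}$. Let $p$ be the probability that $R_{n/2}$ misses $G_0$; it tends to $2^{-q}$ as $n$ grows.

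By Lemma 1(a), $\mathbf Ef=O(pn^k+q^d)=O(pn^k)$. By Lemma 1(b), $f=\Omega(n^k)$ with probability at least $p$. For one intermediate hull, then, Markov's inequality is tight up to a constant factor.

**Delaunay triangulations.** Consider points in $\mathbb R^{d-1}$ with no $d$ on a hyperplane and no $d+1$ on a sphere. Lift them to the paraboloid and place one observer far below. Theorem 2 then bounds the number of Delaunay simplices created by random insertion. In $\mathbb R^3$, this number exceeds $t$ times its expectation with probability $\exp(-\Omega(\sqrt t))$, for all large $t$ and every such input.

This too is tight. We add guards to the classical example of two skew lines. The core consists of $(i/N,0,1)$ and $(0,i/N,-1)$ for $1\le i\le N$, where $N\ge q^5$. Fix a finite set that comes within $1/8$ of every point of $[-3,3]^3$, and put $q$ guards within $1/8$ of each of its members. Perturb very slightly.

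A sphere of radius at least $1/2$ through a core point encloses a whole cluster. The calculation of Section 2, applied to the lifted points, shows that $O(N^2/q^2)$ tetrahedra with such circumspheres are created in expectation.

A smaller sphere passes through at most two core points. If it passes through two, they come from the same line and it encloses the core points between them. For two core points $j$ positions apart, the tetrahedron is thus created with probability $O(j^{-4})$. These tetrahedra contribute $O(q^2N)$ in expectation, and there are only $O(q^3N)$ tetrahedra with at most one core vertex. The expected total is $O(N^2/q^2)$.

Any two core points from different lines form a Delaunay edge of the core, as witnessed before the perturbation by the sphere tangent to both lines at these points. With probability $e^{-O(q)}$, a quarter of the points of each line arrive before all guards. Then $\Omega(N^2)$ tetrahedra are created, which is $\Omega(q^2)$ times the expectation.

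**Three dimensions.** The core of Section 2 also makes sense for $d=3$. With $\ell$ apexes, no guards, and large $n$, it gives $H=\Omega(\ell n)$ with probability at least $3^{-\ell}/(2\,\ell!)$. This agrees with [CMS]. It is incompatible with Corollary 5 as stated in the preprint [GS], which asserts linear history size with probability $1-e^{-n}$. We have not used that statement.
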